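# Most Complex Extremals of Degree-Dominant Polynomial Control Problems Forget the Terminal Reward Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of all complex stationary solutions, or extremals, of finite-horizon discrete-time Pontryagin systems with polynomial data and no inequality constraints. Suppose that trajectories are parametrized by an $m$-dimensional output, and that the terms of highest degree $D+1\ge3$ in the objective are nondegenerate forms of single outputs. Then there are $D^{mT}$ extremals, and most of them forget the terminal reward at an exponential rate governed by a number $\gamma$ that depends only on the degrees and the order of the system. The lower-order coefficients may be any bounded time-varying numbers. No hyperbolicity, second-order condition or smallness is assumed.

For a real terminal parameter drawn uniformly from a cube, all but an expected fraction $O(\rho)$ of the extremals continue to a ball of radius $\rho$, uniformly in $T$. Their sensitivity at time $t$ is at most $\rho^{-1}e^{-\alpha(T-t)}$, for any fixed $\alpha<\gamma/2$. For every pair of terminal parameters in the cube, the extremals can be matched so that the initial costates differ by $O(e^{-\gamma T/4})$, in root mean square over extremals and real initial states. The integrated mean-square sensitivity is $O(e^{-\gamma T})$, and this exponent is sharp. We also bound the total sensitivity of the real extremals and extend the sensitivity estimates to networks. An example shows that the optimal extremal can be one of the exceptions.

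## 1. Introduction

The Pontryagin equations of a nonconvex control problem can have exponentially many solutions. A local solver may return a nonoptimal real one (Westenbroek et al., 2021), and algebraic methods of global optimization count or track all the complex ones (Nie and Ranestad, 2009; Rostalski et al., 2011).

Sensitivity theory treats these solutions one at a time. Huang and Song (2026) prove that the stationary branch near a steady extremal has a horizon-independent radius and depends exponentially weakly on the terminal reward. They assume a hyperbolic state–costate map and a transversal boundary condition, but not optimality. It is therefore natural to ask whether the same conclusion describes the whole solution set, where hyperbolicity cannot be checked solution by solution and may fail for some solutions.

We show that, for a class of polynomial problems, the conclusion holds for most complex solutions, for a reason that involves only degrees. A model case is
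$$
x_{t+1}=\mathsf Ax_t+\mathsf Bu_t,\qquad
J_T=r(x_T,y)-\sum_{t<T}\bigl(\tfrac12u_t^\top \mathsf Ru_t+V(x_{t+1})\bigr).
$$
Here $\mathsf B$ is invertible, $V$ has a generic leading form of degree $D+1\ge3$, and $r$ has degree at most $D$ in $x_T$. In this case $\gamma=\log D$, whatever the matrices and the lower-order terms of $V$ may be.

Four lines of work are related. First, Na and Anitescu (2020) and Shin et al. (2022) obtain exponential decay of sensitivity at a local optimum satisfying uniform second-order and regularity conditions. Trélat and Zuazua (2015) work near a hyperbolic steady extremal. We impose no condition at any particular solution, and our conclusion concerns most solutions.

Second, Iturriaga et al. (2017) prove global exponential forgetting for minimizers under random forcing. Our running costs are deterministic, and only the data at one end of the horizon are averaged.

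Third, the anti-integrable limit of Aubry and Abramovici (1990) produces exponentially many hyperbolic solutions when the coupling between times is weak. Here the coupling may be arbitrarily strong, provided that its degree is lower.

Fourth, the closest mathematical results come from holomorphic dynamics. For iterates of a Hénon-type automorphism, the equilibrium measure is hyperbolic (Bedford and Smillie, 1992; Dinh et al., 2008; De Thélin, 2008), and preimages of suitable subvarieties equidistribute (Dinh and Sibony, 2009). From that subject we take the method of combining an area bound with a count of branch points (Lyubich, 1983; Bedford et al., 1993; Briend and Duval, 2001). We also take the passage from discs to balls (Sibony and Wong, 1980; Dinh and Sibony, 2003). Our problems need not define a map, may vary in time, and have real boundary data.

The contributions, all for degree-dominant problems (Definition 2.2), are the following.

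1. For most real terminal parameters, most complex extremals have a horizon-independent continuation radius and an exponentially decaying Lipschitz constant (Theorem 5.1).
2. The symmetry of second derivatives of the stationary objective moves the averaging to the initial state. This gives forgetting in Wasserstein distance with no exceptional terminal reward (Theorem 5.3), and an infinite-horizon limit (Corollary 6.4).
3. Integrated sensitivity is controlled by a ratio of two algebraic degrees. This gives a sharp mean-square exponent and a bound for the real extremals (Theorem 5.4).
4. The mean-square estimate holds on every graph of bounded degree, and the branch theorem holds on graphs of moderate growth, such as lattices (Corollary 6.5).

These results complement the theorem of Huang and Song and do not contain it. They exclude linear-quadratic problems, and they do not assert that the optimizer forgets.

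Section 2 states the assumptions. Sections 3 and 4 treat general families of critical points. Section 5 applies them to Pontryagin systems, Section 6 verifies the hypothesis, and Section 7 works out an example.

## 2. Model, output coordinates, and standing assumptions

### 2.1. Pontryagin equations

The state has dimension $d$, the control has dimension $m$, and $y$ is a finite-dimensional parameter. Consider
$$
x_{t+1}=F_t(x_t,u_t),\quad x_0=x,\qquad
J_T(u;x,y)=r(x_T,y)-\sum_{t=0}^{T-1}\ell_t(x_t,u_t). \tag{2.1}
$$
The data are real polynomials whose degrees and coefficients are bounded independently of $t$ and $T$. All variables may be complex. We write $|\cdot|$ for the Hermitian norm and $\langle\xi\rangle=\max(1,|\xi|)$.

The symbol $Q$ denotes the real cube $[-1,1]^p$ of the appropriate dimension, and $\mathbb E_\xi$ is the uniform average over $\xi\in Q$. Any other fixed cube can be treated by rescaling. Constants $C$ do not depend on $T$.

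Put $H_t(x,u,p)=-\ell_t(x,u)+p^\top F_t(x,u)$. For any control sequence define
$$
p_T=r_x(x_T,y),\qquad p_t=\partial_xH_t(x_t,u_t,p_{t+1}).
$$
Then $z_t=(x_t,u_t,p_t)$ and $z_T=(x_T,p_T)$ are polynomials in $(u,x,y)$, and the chain rule gives
$$
\nabla_{u_t}J_T=\partial_uH_t(x_t,u_t,p_{t+1}),\qquad \nabla_xJ_T=p_0. \tag{2.2}
$$
An *extremal* is a zero of $\nabla_uJ_T$ in $\mathbb C^{mT}$. Extremals are counted with multiplicity. An extremal is *simple* if $\nabla_u^2J_T$ is nonsingular there.

**Definition 2.1 (Uniform growth property).** The problem has the uniform growth property with constants $A,K\ge1$ and $\gamma>0$ if the following holds for every $T$. An extremal exists for some $(x,y)$, and
$$
|z_t|\le A\,\langle x\rangle^{Ke^{-\gamma t}}\,\langle y\rangle^{Ke^{-\gamma(T-t)}},\qquad 0\le t\le T, \tag{2.3}
$$
whenever every component of $\nabla_uJ_T(u;x,y)$ has modulus less than one.

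For bounded $(x,y)$, inequality (2.3) says only that the solutions are bounded. Its exponents describe their growth at infinity.

### 2.2. Degree-dominant problems

Suppose that the dynamics have the form
$$
x_t=(w_t,\dots,w_{t-k+1}),\qquad w_{t+1}=f_t(x_t)+u_t,\qquad w_t\in\mathbb C^m. \tag{2.4}
$$
Every controllable linear system with independent inputs takes this form after linear changes of variables and the addition of redundant delays. For fixed $x$, the map $u\mapsto(w_1,\dots,w_T)$ is a polynomial automorphism. The outputs $w_t$ may therefore serve as unknowns.

Fix $D\ge2$ and $0<q<1$. A polynomial $L$ in the outputs and parameters is *subordinate* if, for each $t\ge1$, every monomial of $\nabla_{w_t}L$ satisfies
$$
a<D,\qquad b\le q(D-a). \tag{2.5}
$$
Here $a$ is its degree in $w_t$ and $b$ is its total degree in the other outputs. Every polynomial of degree at most $D$ in the outputs is subordinate with $q=1-1/D$.

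**Definition 2.2 (Degree dominance).** A problem with dynamics (2.4) is degree-dominant if
$$
J_T=-\sum_{t=1}^TW_t(w_t)+L_0(x)+\sum_{t=1}^TL_t(w_{t-k},\dots,w_t)+g(x_T,y), \tag{2.6}
$$
where the following conditions hold.

- Each $W_t$ is homogeneous of degree $D+1$ and *nondegenerate*: $|\nabla W_t(w)|\ge c|w|^D$ on $\mathbb C^m$.
- The polynomials $L_t$ for $t\ge1$, the polynomial $g$, and the components of $f_t$ are subordinate.
- The constant $c>0$ and the bounds on degrees and coefficients are independent of $t$ and $T$.

For such a problem we set
$$
\gamma=k^{-1}\log(1/q). \tag{2.7}
$$

Generic forms and $\sum_iw_i^{D+1}$ are nondegenerate, as is every nonzero form when $m=1$. The form $(w^\top w)^2$ is degenerate when $m\ge2$.

**Example 2.3 (Nonlinear cost).** Let $f_t$ be linear. Let $\ell_t$ be a quadratic plus $V_t(w_{t+1})$, where $V_t$ has leading form $W_t$. Let $r$ be, as a function of $x_T$, a quadratic plus polynomials of degree at most $D$ in single outputs. Then one can take $q=1/D$ and $\gamma=(\log D)/k$.

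**Example 2.4 (Nonlinear force).** Let $f_t(x_t)$ be $\Phi(w_t)$ plus a linear term, where $\Phi$ has leading part $\Phi_n$ of degree $n\ge2$. Let $\ell_t$ be $\frac12u^\top\mathsf Ru$ plus a quadratic in $x$. Suppose that $W=\frac12\Phi_n^\top\mathsf R\Phi_n$ is nondegenerate. Take $D=2n-1$ and $q=n/(2n-1)$. The problem is degree-dominant when $r+W(w_T)$ is subordinate. Quadratic terminal rewards are discussed after Theorem 6.3.

## 3. Averaged estimates for critical points

Let $\Psi(v,\xi)$ be a polynomial on $\mathbb C^n\times\mathbb C^p$. For $e$ in the open unit polydisc $E\subset\mathbb C^n$, let $Z(\xi,e)$ be the multiset of solutions of $\nabla_v\Psi=e$. Put $Z(\xi)=Z(\xi,0)$. Throughout Sections 3 and 4 we assume:

**(P)** Some $Z(\xi,e)$ is nonempty, and on $Z(\xi,e)$ the norm $|v|$ is bounded by a polynomial in $\langle\xi\rangle$, uniformly for $e\in E$.

The map $(v,\xi)\mapsto(\nabla_v\Psi,\xi)$ is then proper over $E\times\mathbb C^p$, and hence a finite branched covering. We use the following standard consequences (Chirka, 1989).

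- The multiset $Z(\xi,e)$ has a constant number $N\ge1$ of elements and depends continuously on $(\xi,e)$.
- The product of a holomorphic function over this multiset is holomorphic. The sum of a continuous plurisubharmonic function is plurisubharmonic.
- Outside a proper algebraic subset of $\mathbb C^p$, the multiset $Z(\xi)$ is given locally by $N$ holomorphic branches, possibly repeated.

Condition (P) passes to every complex line in $\mathbb C^p$, and on a line the exceptional set is finite.

We write $\operatorname{Av}$ for the mean over the $N$ critical points. Derivatives inside such a mean are taken along branches. A polynomial map $\varphi(v,\xi)$ has *growth* $(A,\delta)$ if $|\varphi|\le A\langle\xi\rangle^\delta$ on every $Z(\xi,e)$.

**Proposition 3.1 (Sensitivity and degree).** *Let $p=1$, and let $\varphi$ be scalar with $|\varphi|\le A\langle\zeta\rangle^\delta$ on $Z(\zeta)$. Then*
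$$
P(\zeta,c)=\prod_{v\in Z(\zeta)}\bigl(c-\varphi(v,\zeta)\bigr)
$$
*is a polynomial. Its degree $\nu$ in $\zeta$ satisfies*
$$
\int_{\mathbb C}\operatorname{Av}\frac{|\varphi'|^2}{(1+|\varphi|^2)^2}\,d^2\zeta=\frac{\pi\nu}{N}\le\pi\delta. \tag{3.1}
$$
*If $\Psi$ and $\varphi$ are real, then*
$$
\int_{-1}^1\sum_{v\in Z(\zeta)\text{ real}}|\varphi'|\,d\zeta\le2AN\delta. \tag{3.2}
$$

*Proof.* The coefficients of $P$, as a polynomial in $c$, are entire and $O(\langle\zeta\rangle^{N\delta})$. By Liouville's theorem they are polynomials, and $\nu\le N\delta$.

For all but countably many $c$, three things hold: $P(\cdot,c)$ has degree $\nu$, it has no root in the exceptional set, and $c$ is not a critical value of $\varphi$ on any branch. For such $c$ there are exactly $\nu$ pairs $(\zeta,v)$ with $v\in Z(\zeta)$ and $\varphi=c$.

Integrate this count against $(1+|c|^2)^{-2}d^2c$, which has mass $\pi$. The area formula gives (3.1).

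At most $\nu$ of the pairs are real, and $|\varphi|\le A$ when $|\zeta|\le1$. Integrating the real count over $c\in[-A,A]$ gives (3.2). ∎

Applying (3.1) to each component of a vector $\varphi$ with the same bound and $\delta\le K$, we obtain
$$
\int_{|\zeta|\le2}\operatorname{Av}|\varphi'|^2\,d^2\zeta\le C\delta. \tag{3.3}
$$
Here $C$ depends only on $A$, $K$ and the dimension of $\varphi$.

Real parameters form a null set for the integral (3.3). The next lemma reaches them. For a unit vector $a\in\mathbb C^p$ and a plurisubharmonic function $h$, put
$$
\mathcal D_{\tau,a}h(\xi)=\frac1{2\pi}\int_0^{2\pi}h(\xi+\tau e^{i\theta}a)\,d\theta-h(\xi)\ \ge0 .
$$

**Lemma 3.2 (Discs with real centres).** *Let $h$ be plurisubharmonic on $\mathbb C^p$ and finite almost everywhere on $Q$. Suppose that $h-\delta\log\langle\xi\rangle$ is bounded above. Then*
$$
\mathbb E_\xi\,\mathcal D_{\tau,a}h(\xi)\le\sqrt p\,\pi^p\,\delta\tau .
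$$

*Proof.* By Fatou's lemma, we may replace $h$ by $\max(h,-M)$ and let $M\to\infty$ at the end. Let $\omega$ be the product of $p$ Cauchy distributions $ds/(\pi(1+s^2))$. We claim that
$$
\widetilde h(\eta)=\int_{\mathbb R^p}h(\xi+\eta)\,d\omega(\xi)
$$
is $\delta$-Lipschitz in each complex coordinate of $\eta$.

Fix all coordinates but one. The resulting subharmonic function has logarithmic growth, so it equals
$$
\text{const}+\int\log\frac{|\zeta-c|}{\langle c\rangle}\,d\mu(c)
$$
for a positive measure $\mu$ of mass at most $\delta$ (Hayman and Kennedy, 1976, Chapter 4). Poisson's formula gives
$$
\int_{\mathbb R}\frac{\log|s-c|}{\pi(1+s^2)}\,ds=\tfrac12\log\bigl((\operatorname{Re}c)^2+(1+|\operatorname{Im}c|)^2\bigr).
$$
The right side is $1$-Lipschitz in $c$. Integration in $\mu$, and then in the other coordinates, proves the claim.

It follows that
$$
\int\mathcal D_{\tau,a}h\,d\omega=\frac1{2\pi}\int_0^{2\pi}\bigl(\widetilde h(\tau e^{i\theta}a)-\widetilde h(0)\bigr)\,d\theta\le\sqrt p\,\delta\tau .
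$$
The integrand on the left is nonnegative, and the uniform density on $Q$ is at most $\pi^p$ times the density of $\omega$. ∎

We also need a form of the lemma of Sibony and Wong. Let $\sigma$ be the invariant probability measure on the unit sphere of $\mathbb C^p$, and put $\Lambda=\exp(-2\int\log|a_1|\,d\sigma(a))$.

**Lemma 3.3.** *Let $P$ be a vector-valued homogeneous polynomial of degree $j$. If $|P|\le M$ on a subset of the sphere of measure at least $1/2$, then $|P|\le\Lambda^jM$ on the sphere.*

*Proof.* After a unitary change of variables, the maximum $M_*$ of $|P|$ is attained at $(1,0,\dots,0)$. We may assume $M_*>M$. Apply the sub-mean inequality to $\zeta\mapsto\log|P(a_1,\zeta a_2,\dots,\zeta a_p)|$ and integrate in $a$. This gives
$$
\log M_*-\tfrac j2\log\Lambda\le\int\log|P|\,d\sigma\le\tfrac12\log M+\tfrac12\log M_* .\qquad∎
$$

## 4. Reconstruction and matching of branches

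Let $(\varphi_i)$ be a finite family of polynomial maps, and let $\varepsilon_i>0$. A point $v\in Z(\xi,e)$ is *$\rho$-regular* if there is a holomorphic map $V$ on the complex ball $|\eta-\xi|<\rho$ such that $V(\xi)=v$, $V(\eta)\in Z(\eta,e)$, and
$$
|\varphi_i(V(\eta),\eta)-\varphi_i(v,\xi)|\le\rho^{-1}\varepsilon_i|\eta-\xi|\quad\text{for all }i. \tag{4.1}
$$

**Theorem 4.1 (Uniform reconstruction of most branches).** *Suppose that $\varphi_i$ has growth $(A,\delta_i)$, where $\delta_i\le K$ and $\sum_i\delta_i\varepsilon_i^{-2}\le B$. Suppose also that $\det\nabla_v^2\Psi$ has growth $(A',B)$ for some $A'$. Then, for every $\rho>0$,*
$$
\mathbb E_\xi\bigl[\text{fraction of }Z(\xi)\text{ that is not }\rho\text{-regular}\bigr]\le C\rho .
$$
*The constant $C$ depends only on $p,A,K,B$.*

*Proof.* Put $\tau=4\Lambda\rho$. We may assume $\tau\le1$. The function
$$
\Delta(\xi,e)=\prod_{v\in Z(\xi,e)}\det\nabla_v^2\Psi(v,\xi)
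$$
is a polynomial in $\xi$ of degree at most $BN$.

By the theorems of Sard and Fubini, almost every $e\in E$ has two properties. First, $\Delta(\cdot,e)\not\equiv0$. Second, for almost every $\xi\in Q$ and unit vector $a$, the point $e$ is a regular value of
$$
(v,\zeta)\mapsto\nabla_v\Psi(v,\xi+\zeta a).
$$
We first prove the estimate for $Z(\xi,e)$ with such an $e$.

*Step 1: branch points.* Fix $(\xi,a)$ as above, with $\Delta(\xi,e)\ne0$. The critical points over the line $\xi+\mathbb Ca$ form a smooth curve. Its tangent is spanned by the nonvanishing vector of signed maximal minors of the Jacobian. The $\zeta$-component of this vector is $\pm\det\nabla_v^2\Psi$.

The total ramification of the projection over the disc $|\zeta|<\tau$ therefore equals the number $n_0$ of zeros of $\zeta\mapsto\Delta(\xi+\zeta a,e)$ in that disc.

By the Riemann–Hurwitz formula, a component that covers the disc $j\ge2$ times has ramification at least $j-1\ge j/2$. Hence at least $N-2n_0$ points of $Z(\xi,e)$ lie on holomorphic graphs over the disc.

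Put $h=N^{-1}\log|\Delta(\cdot,e)|$. Jensen's formula and Lemma 3.2 give
$$
\frac{n_0}N\log2\le\mathcal D_{2\tau,a}h(\xi),\qquad \mathbb E_\xi\frac{n_0}N\le CB\tau . \tag{4.2}
$$

*Step 2: oscillation on the graphs.* The function $h_i=\operatorname{Av}\frac12\log(1+|\varphi_i|^2)$ satisfies the hypothesis of Lemma 3.2 with $\delta=\delta_i$.

Over our discs, $|\varphi_i|\le A_1:=A(1+\sqrt p)^K$. On the ball of radius $A_1$, the function
$$
\tfrac12\log(1+|\varphi|^2)-c_1|\varphi|^2,\qquad c_1=\tfrac12(1+A_1^2)^{-2},
$$
is plurisubharmonic. Each graph therefore contributes at least $c_1\Theta_i/N$ to $\mathcal D_{\tau/2,a}h_i(\xi)$, where, along that graph,
$$
\Theta_i=\frac1{2\pi}\int_0^{2\pi}\bigl|\varphi_i(\tfrac\tau2e^{i\theta})-\varphi_i(0)\bigr|^2d\theta .
$$
The sum over the remaining components is subharmonic on the disc, so its contribution is nonnegative. Consequently
$$
\mathbb E_\xi\int\frac1N\sum_{\text{graphs}}\sum_i\frac{\Theta_i}{\varepsilon_i^2}\,d\sigma(a)\le C\tau\sum_i\frac{\delta_i}{\varepsilon_i^2}\le CB\tau. \tag{4.3}
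$$

Call $a$ *good* for $(\xi,v)$ if $v$ lies on a graph in the direction $a$ and $\sum_i\Theta_i\varepsilon_i^{-2}\le1$. Choose $\xi$, $v$ and $a$ uniformly. By (4.2) and (4.3), the direction fails to be good with probability at most $C\tau$. By Markov's inequality, outside a set of pairs $(\xi,v)$ of probability at most $2C\tau$, the good directions have measure at least $1/2$.

*Step 3: from discs to a ball.* Take such a pair, and let $V$ be the germ given by the implicit function theorem. Let $P_{ij}$ be the homogeneous Taylor term of degree $j\ge1$ of $\varphi_i(V(\eta),\eta)$ at $\xi$.

For good $a$, Parseval's identity gives $|P_{ij}(a)|\le\varepsilon_i(2/\tau)^j$. By Lemma 3.3,
$$
|P_{ij}(a)|\le\varepsilon_i(2\rho)^{-j}\quad\text{for every unit vector }a.
$$
By (P), the map $V$ is uniformly bounded on the good discs. The same argument shows that its Taylor series converges for $|\eta-\xi|<\rho$. The sum solves $\nabla_v\Psi=e$ by analytic continuation. Summing the bounds for $P_{ij}$ over $j$ gives (4.1).

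*Step 4: removal of $e$.* By (P) and Montel's theorem, the set of $\rho$-regular triples $(v,\xi,e)$ is closed. Since $Z(\xi,e)$ varies continuously, the regular fraction is upper semicontinuous in $(\xi,e)$. Let $e\to0$ through the values treated above, and apply Fatou's lemma to the irregular fraction. ∎

Theorem 4.1 averages over the parameter that is perturbed. The next result uses the variational structure to average over a different parameter.

Let $\mathcal W$ be the quadratic Wasserstein distance. For two multisets of equal size, it is the least root-mean-square displacement over all bijections between them.

**Theorem 4.2 (Matching by reciprocity).** *Let $\xi=(x,s)\in\mathbb C^d\times\mathbb C$. Suppose that, on $Z(x,s)$ for $s\in[0,1]$,*
$$
|\nabla_x\Psi|\le A\langle x\rangle^K,\qquad|\partial_s\Psi|\le A\langle x\rangle^\delta,\qquad0<\delta\le K .
$$
*Let $\mu(x,s)$ be the distribution of $\nabla_x\Psi$ over $Z(x,s)$. Then*
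$$
\mathbb E_x\,\mathcal W\bigl(\mu(x,0),\mu(x,1)\bigr)^2\le C\sqrt\delta ,
$$
*where $C$ depends only on $d,A,K$.*

*Proof.* Write $\varphi=\nabla_x\Psi$ and $\psi=\partial_s\Psi$. Along any parameter segment, the branches are defined except at finitely many points, and $\mu$ is continuous at those points. Transport along the branches therefore gives
$$
\mathcal W(\text{endpoints})^2\le(\text{length})\int_{\text{segment}}\operatorname{Av}|\varphi'|^2. \tag{4.4}
$$

Put $\tau=\sqrt{\delta/K}$ and $x'=x+ib$, where $b$ is uniform on $[-\tau,\tau]^d$. Move from $x$ to $x'$ one coordinate at a time. For each move, apply (4.4), integrate over the real part of the moving coordinate, and use (3.3) on that coordinate line. For $s=0$ and $s=1$ this gives
$$
\mathbb E\,\mathcal W\bigl(\mu(x,s),\mu(x',s)\bigr)^2\le C\tau. \tag{4.5}
$$

On a holomorphic branch $V(x,s)$, the critical value $S(x,s)=\Psi(V(x,s),x,s)$ satisfies $\nabla_xS=\varphi$ and $\partial_sS=\psi$. Equality of mixed derivatives yields
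$$
\frac{\partial\varphi_j}{\partial s}=\frac{\partial\psi}{\partial x_j} \tag{4.6}
$$
along the branch. This holds at almost every point of $\mathbb C^d\times[0,1]$. Hence
$$
\mathbb E\,\mathcal W\bigl(\mu(x',0),\mu(x',1)\bigr)^2\le\sum_{j=1}^d\int_0^1\mathbb E\operatorname{Av}\Bigl|\frac{\partial\psi}{\partial x_j}(x',s)\Bigr|^2ds\le\frac{C\delta}\tau .
$$
The last step applies (3.3) to $\psi$ in the variable $x'_j$, whose density is $1/(4\tau)$.

Together with (4.5), this gives the bound $C(\tau+\delta/\tau)\le C\sqrt\delta$. ∎

## 5. Application to Pontryagin systems

In this section we assume the uniform growth property. By Theorem 6.3 below, every degree-dominant problem has it, with $\gamma$ given by (2.7).

Condition (P) holds for $\Psi=J_T$ and $v=u$. Let $N_T$ be the number of extremals. Fractions and means refer to all $N_T$ complex extremals unless stated otherwise.

**Theorem 5.1 (Horizon-uniform branches through most extremals).** *Assume the uniform growth property and fix $0<\alpha<\gamma/2$. There is a constant $C$ such that the following holds for all $T$ and all $\rho>0$.*

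*(a) Fix $x\in Q$ and draw $y$ uniformly from $Q$. Apart from an expected fraction at most $C\rho$, each extremal lies on a holomorphic branch of extremals over $|y'-y|<\rho$ that satisfies, for $0\le t\le T$,*
$$
|z_t(y')-z_t(y)|\le\rho^{-1}e^{-\alpha(T-t)}|y'-y|, \tag{5.1}
$$
$$
|z_t(y')-z_t(y)-Dz_t(y)(y'-y)|\le2\rho^{-2}e^{-\alpha(T-t)}|y'-y|^2. \tag{5.2}
$$

*(b) Fix $y\in Q$ and draw $x$ uniformly from $Q$. The same statement holds for perturbations of $x$, with $e^{-\alpha t}$ in place of $e^{-\alpha(T-t)}$. Each simple extremal among those so continued also satisfies*
$$
\|\partial p_0/\partial y\|\le C\rho^{-1}e^{-\alpha T}.
$$

*Proof.* For (a), apply Theorem 4.1 with
$$
\xi=y,\qquad\varphi_t=z_t,\qquad\delta_t=Ke^{-\gamma(T-t)},\qquad\varepsilon_t=e^{-\alpha(T-t)}.
$$
The sum $\sum_t\delta_t\varepsilon_t^{-2}$ is bounded independently of $T$ because $2\alpha<\gamma$.

It remains to bound the growth exponent of the Hessian determinant. Consider the Lagrangian
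$$
\mathscr L=r(x_T,y)+\sum_{t<T}\bigl(H_t(x_t,u_t,p_{t+1})-p_{t+1}^\top x_{t+1}\bigr)
$$
as a function of the controls and of $(x_t,p_t)_{1\le t\le T}$.

The Jacobian of the dynamics constraints in the states is block triangular with diagonal blocks $-I$. The state–costate block of $\nabla^2\mathscr L$ thus has determinant $\pm1$. Its Schur complement is $\nabla_u^2J_T$, so
$$
\det\nabla_u^2J_T=\pm\det\nabla^2\mathscr L.
$$
The rows of $\nabla^2\mathscr L$ at time $t$ are polynomials of bounded degree in $z_{t-1},z_t,z_{t+1}$, and in $y$ when $t=T$. By Hadamard's inequality, the determinant has growth exponent at most $C(1+\sum_t\delta_t)$. This is bounded independently of $T$.

Theorem 4.1 now gives (5.1). The left side of (5.2) is at most $2\varepsilon_t$ on the ball and vanishes to second order at its centre. Schwarz's lemma gives (5.2).

For (b), take $\xi=x$ and $\delta_t=Ke^{-\gamma t}$. At a simple extremal, (2.2) and the argument for (4.6) identify $\partial p_0/\partial y$ with the transpose of $r_{yx}\,\partial x_T/\partial x$. The estimate at $t=T$ bounds this matrix. ∎

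**Corollary 5.2 (Exponentially few exceptions).** *Under the same assumptions, fix $x\in Q$ and $0<\beta<\alpha$. For almost every $y\in Q$ and all sufficiently large $T$, all but a fraction $T^2e^{-\beta T}$ of the extremals lie on a branch with*
$$
\|\partial u_0/\partial y\|\le e^{-(\alpha-\beta)T}.
$$

*Proof.* Take $\rho=e^{-\beta T}$. The exceptional fraction exceeds $T^2e^{-\beta T}$ with probability at most $C/T^2$. Apply the Borel–Cantelli lemma. ∎

Let $\mu_T(x,y)$ be the distribution of $p_0$ over the extremals. By (2.2), it is the distribution of the gradient of the multivalued stationary objective with respect to the initial state.

**Theorem 5.3 (Forgetting with no exceptional terminal parameter).** *Under the uniform growth property, for all $T$ and all $y,y'\in Q$,*
$$
\boxed{\ \mathbb E_x\,\mathcal W\bigl(\mu_T(x,y),\mu_T(x,y')\bigr)^2\le Ce^{-\gamma T/2}.\ } \tag{5.3}
$$

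*Proof.* Take $\Psi(u,x,s)=J_T(u;x,y+s(y'-y))$. Then $\nabla_x\Psi=p_0$. For $s\in[0,1]$, the derivative $\partial_s\Psi$ is a polynomial in $x_T$ with bounded degree and coefficients. By (2.3), Theorem 4.2 applies with $\delta=Ce^{-\gamma T}$. ∎

The same bound holds for the distribution of $u_0$ whenever $u_0$ is a fixed polynomial function of $(x,p_0)$ on extremals. In (2.6), this is so when $w_{1-k}$ is coupled to $w_1$ only through a fixed invertible bilinear term.

For the next statement, let one coordinate $\zeta$ of $y$ vary. Fix $x$ and the other coordinates of $y$ in their cubes.

**Theorem 5.4 (Mean-square decay, real extremals, and algebraic degree).** *Under the uniform growth property,*
$$
\int_{|\zeta|\le1}\operatorname{Av}\Bigl|\frac{\partial z_t}{\partial\zeta}\Bigr|^2d^2\zeta\le Ce^{-\gamma(T-t)}, \tag{5.4}
$$
$$
\int_{-1}^1\sum_{\text{real extremals}}\Bigl|\frac{\partial z_t}{\partial\zeta}\Bigr|\,d\zeta\le CN_Te^{-\gamma(T-t)}. \tag{5.5}
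$$
*Moreover, let $\varphi(\zeta)$ be a component of $u_0$ along any local holomorphic branch of extremals. If $\varphi$ is not constant, every nonzero polynomial relation between $\zeta$ and $\varphi$ has degree at least $e^{\gamma T}/K$ in $\varphi$.*

*Proof.* The two estimates are (3.3) and (3.2), applied to the components of $z_t$.

For the last assertion, let $P_1$ be an irreducible factor of the polynomial $P$ of Proposition 3.1 that vanishes on the branch. Since $P$ is monic in $c$, we may take $P_1$ monic in $c$. Its roots are $O(\langle\zeta\rangle^{\delta})$ with $\delta=Ke^{-\gamma T}$. Therefore
$$
1\le\deg_\zeta P_1\le\delta\deg_cP_1 ,
$$
where the first inequality holds because $\varphi$ is not constant. Every polynomial relation is a multiple of $P_1$. ∎

For degree-dominant problems, $N_T=D^{mT}$. Suppose that, for every $\zeta\in[-1,1]$, there are at least $e^{hT}$ real extremals, where
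$$
h>m\log D-\gamma. \tag{5.6}
$$
Then (5.5) shows that the sensitivity of $u_0$, averaged over $\zeta$ and over the real extremals alone, decays exponentially. The same holds with "real local maximizers" in place of "real extremals".

In Example 2.3 with $m=k=1$, any $h>0$ suffices. For a scalar double integrator with a quartic potential, the threshold is $\frac12\log3$.

## 6. Verification for degree-dominant problems

**Lemma 6.1 (Maximum principle).** *On a finite connected graph, let $S_1,S_2$ be nonempty vertex sets, and let $C_0,M_1,M_2\ge0$. Suppose that real numbers $a_i$ satisfy*
$$
a_i\le C_0+q\max_{\operatorname{dist}(i,j)\le1}a_j+\sum_{\nu=1}^2M_\nu\mathbf 1_{S_\nu}(i).
$$
*Then*
$$
a_i\le\bar a_i:=\frac1{1-q}\Bigl(C_0+\sum_{\nu=1}^2M_\nu q^{\operatorname{dist}(i,S_\nu)}\Bigr).
$$

*Proof.* If $\operatorname{dist}(i,j)\le1$, then
$$
q\cdot q^{\operatorname{dist}(j,S_\nu)}+(1-q)\mathbf 1_{S_\nu}(i)\le q^{\operatorname{dist}(i,S_\nu)}.
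$$
Thus $\bar a$ satisfies the reverse of the assumed inequality. It follows that $\max(a-\bar a)\le q\max(a-\bar a)$, so this maximum is nonpositive. ∎

**Lemma 6.2 (Growth from dominance).** *Attach a variable $v_i\in\mathbb C^m$ to each of the $n$ vertices of a connected graph of bounded degree. Suppose that $\nabla_{v_i}\Psi+\nabla W_i(v_i)$ is a polynomial of bounded degree and coefficients, where the $W_i$ are as in Definition 2.2. Suppose further that this polynomial*

- *involves only $v_i$, the neighbouring variables, and two parameters $\xi_1,\xi_2$;*
- *involves $\xi_\nu$ only if $i\in S_\nu$;*
- *has monomials satisfying (2.5), with $a$ the degree in $v_i$ and $b$ the degree in the neighbours.*

*Then (P) holds with $N=D^{mn}$, and on $Z(\xi,e)$,*
$$
\log\langle v_i\rangle\le C+C\sum_{\nu=1}^2q^{\operatorname{dist}(i,S_\nu)}\log\langle\xi_\nu\rangle. \tag{6.1}
$$
*The constant does not depend on $n$.*

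*Proof.* The equations $\nabla_v\Psi=e$ have degree $D$ in $v$. Their leading parts $-\nabla W_i(v_i)$ vanish together only at $v=0$. Bézout's theorem gives $D^{mn}$ solutions.

Suppose that $|v_i|\ge1$. Compare $\nabla W_i(v_i)$ with the largest of the other monomials in its equation. For some $(a,b)$ satisfying (2.5),
$$
c|v_i|^D\le C|v_i|^a\Bigl(\max_{\operatorname{dist}(i,j)\le1}\langle v_j\rangle\Bigr)^b\prod_{\nu:\,i\in S_\nu}\langle\xi_\nu\rangle^C .
$$
Take logarithms and divide by $D-a\ge1$. This gives the hypothesis of Lemma 6.1 for $a_i=\log\langle v_i\rangle$, with $M_\nu=C\log\langle\xi_\nu\rangle$. That hypothesis is trivial when $|v_i|<1$. ∎

**Theorem 6.3 (Degree-dominant data).** *Every degree-dominant problem has exactly $D^{mT}$ extremals for all $(x,y)$. It has the uniform growth property with $\gamma=k^{-1}\log(1/q)$. Hence all results of Section 5 apply to it.*

*Proof.* Suppose that $\nabla_uJ_T=e\in E$. Then $(w_1,\dots,w_T)$ is a critical point of
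$$
J_T-\sum_{t<T}e_t^\top\bigl(w_{t+1}-f_t(x_t)\bigr).
$$
The added terms are subordinate and have bounded coefficients.

Join two times in $\{1,\dots,T\}$ when they differ by at most $k$. Apply Lemma 6.2 with
$$
\xi_1=x,\quad S_1=\{t\le k\},\qquad\xi_2=y,\quad S_2=\{t>T-k\}.
$$
It gives the count, and the bound (2.3) for $w_t$.

Write the costate in blocks as $p=(p^1,\dots,p^k)$, and put $p^{k+1}=0$. Then
$$
p^1_{t+1}=\partial_u\ell_t+e_t,\qquad
p_t^j=-\partial_{x^j}\ell_t+(\partial_{x^j}f_t)^\top p^1_{t+1}+p_{t+1}^{j+1}.
$$
The second recursion ends after at most $k$ steps, or at $p_T=r_x(x_T,y)$.

Hence $z_t$ is a polynomial of bounded degree and coefficients in the outputs $w_s$ and residuals $e_s$ with $|s-t|\le k$, and in $y$ when $t>T-k$. This proves (2.3) after enlarging $A$ and $K$. ∎

Example 2.4 also admits quadratic terminal rewards $r=\frac12x_T^\top \mathsf Sx_T+y^\top x_T$. Let $\mathsf S_1$ be the diagonal block of $\mathsf S$ for $w_T$, and suppose that $\mathsf R-\mathsf S_1$ is invertible. The equation for $u_{T-1}$ can then be solved polynomially. What remains is a problem of horizon $T-1$ whose last leading form is
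$$
-\tfrac12\Phi_n^\top \mathsf S_1(\mathsf R-\mathsf S_1)^{-1}\mathsf R\,\Phi_n .
$$
If this form is nondegenerate, the remaining problem is degree-dominant. The original problem then has the uniform growth property, with $N_T=D^{m(T-1)}$. For $m=1$ the conditions hold whenever $\mathsf R>0>\mathsf S_1$. This covers the central-difference Duffing oscillator with quadratic costs.

The next result is a nonlinear counterpart of the convergence of finite-horizon Riccati matrices.

**Corollary 6.4 (Infinite-horizon limit).** *Consider degree-dominant problems in which $W_t$ and $L_t$ do not depend on $T$. For each $T$, choose any subordinate terminal term $g_T(x_T)$ within the uniform bounds, and let $\mu_T(x)$ be the distribution of $p_0$. There is a measurable family of probability measures $\mu_\infty(x)$, independent of $(g_T)$, such that*
$$
\mathbb E_x\,\mathcal W\bigl(\mu_T(x),\mu_\infty(x)\bigr)^2\le Ce^{-\gamma T/2}.
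$$

*Proof.* In the unknowns $w_1,\dots,w_{T+1}$, put
$$
\Psi=J_{T+1}+s\,(g_T-g_{T+1}-L_{T+1}).
$$
At $s=0$ this is $J_{T+1}$. At $s=1$ it is $J_T-W_{T+1}(w_{T+1})$. The critical points of the latter are those of $J_T$, with $w_{T+1}=0$ and with multiplicities multiplied by $D^m$.

At a critical point, $\nabla_xJ_T=p_0$ whether the controls or the outputs are held fixed. The distributions of $\nabla_x\Psi$ at $s=0$ and $s=1$ are thus $\mu_{T+1}(x)$ and $\mu_T(x)$.

The polynomial $\partial_s\Psi$ involves only the last $k+1$ outputs. By Lemma 6.2, Theorem 4.2 applies with $\delta=Ce^{-\gamma T}$. Hence
$$
\bigl(\mathbb E_x\,\mathcal W(\mu_T,\mu_{T+1})^2\bigr)^{1/2}\le Ce^{-\gamma T/4}.
$$
These bounds are summable, and the metric is complete. This gives the limit and the rate. Interlacing two sequences $(g_T)$ shows that they have the same limit. ∎

The arguments do not use a state–costate map, so they also apply when the index set is not a time axis.

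**Corollary 6.5 (Networks).** *On a finite connected graph of bounded degree with a marked vertex $o$, let*
$$
\Psi(v,y)=-\sum_iW_i(v_i)+\sum_{i\sim j}L_{ij}(v_i,v_j)+g(v_o,y).
$$
*Assume that the $W_i$ are nondegenerate forms of degree $D+1$ and that $L_{ij}$ and $g$ are subordinate, all with uniform bounds. Let $\zeta$ be one coordinate of $y$, with the others fixed in $[-1,1]$. Then the mean over complex critical points satisfies*
$$
\int_{|\zeta|\le1}\operatorname{Av}\Bigl|\frac{\partial v_i}{\partial\zeta}\Bigr|^2d^2\zeta\le Cq^{\operatorname{dist}(i,o)}.
$$
*If, in addition, $\alpha>0$ and $\sum_i(qe^{2\alpha})^{\operatorname{dist}(i,o)}\le B$, then Theorem 5.1(a) holds with $v_i$ in place of $z_t$ and $\operatorname{dist}(i,o)$ in place of $T-t$. The constants do not depend on the size of the graph.*

*Proof.* By Lemma 6.2, $v_i$ has growth exponent $\delta_i=Cq^{\operatorname{dist}(i,o)}$. The first assertion is (3.3).

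The Hessian rows at $i$ involve only $v_i$, its neighbours, and $y$ when $i=o$. The determinant therefore has growth exponent at most $C\sum_i\delta_i\le CB$. Apply Theorem 4.1 with $\varepsilon_i=e^{-\alpha\operatorname{dist}(i,o)}$. ∎

On subgraphs of a lattice of fixed dimension, every $0<\alpha<\frac12\log(1/q)$ is admissible, however strong the coupling.

## 7. An exact illustration

Take $x_0=0$, $x_{t+1}=x_t+u_t$, and
$$
J_T=yx_T-\sum_{t=0}^{T-1}\bigl(\tfrac12u_t^2+\tfrac14x_{t+1}^4\bigr).
$$
This is Example 2.3 with $m=k=1$, $D=3$ and $\gamma=\log3$. The linearization at the steady extremal $0$ has a double eigenvalue $1$, so it is not hyperbolic.

The stationarity equations are
$$
u_t=u_{t-1}+x_t^3\quad(0<t<T),\qquad y=u_{T-1}+x_T^3 .
$$
The extremals thus correspond to the roots $u_0$ of
$$
y=Y_T(u_0):=u_0+\sum_{t=1}^Tx_t^3,
$$
where $Y_T$ is an odd polynomial of degree $3^T$ with nonnegative coefficients.

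Suppose that $|u_0|\le1/(4T^2)$. If $|u_j|\le2|u_0|$ for $j<t$, then
$$
\sum_{j\le t}|x_j|^3\le8T^4|u_0|^3\le\tfrac12|u_0|.
$$
By induction this holds up to $t=T$, and so $|Y_T(u_0)|<1$. A change of variables and (5.4) now give
$$
\frac{\pi}{16T^4}\,3^{-T}\le\int_{|y|\le1}\operatorname{Av}\Bigl|\frac{\partial u_0}{\partial y}\Bigr|^2d^2y\le C\,3^{-T}.
$$
The exponent in (5.4) is therefore sharp.

On real controls, $J_T$ is strictly concave. Its only real extremal is the global maximizer. Since $Y_T$ is increasing on $\mathbb R$, the optimal first control satisfies
$$
u_0\big|_{y=1}-u_0\big|_{y=-1}\ge\frac1{2T^2}.
$$
Thus the exponent in (5.5) is sharp as well, and the optimizer does not forget exponentially.

Finally, deleting the quartic term leaves a single extremal, with $u_0=y$ for every $T$. The restriction $D\ge2$ cannot be dropped.

## 8. Concluding remarks

For degree-dominant polynomial problems, a horizon-independent radius and exponential decay of terminal reward perturbations are properties of most complex extremals. The rate can be read from the degrees and the order of the system. It does not deteriorate when lower-order coefficients make individual extremals elliptic, parabolic or degenerate.

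Three questions remain open here. We do not know whether the range $\alpha<\gamma/2$ in Theorem 5.1, or the exponent in (5.3), is optimal. For real extremals we obtain exponential decay only above the threshold (5.6). We have also verified the growth property only for dynamics of the form (2.4). For general underactuated polynomial systems, abnormal extremals can make the costates unbounded, and a different argument is needed.

## References

Aubry, S., and Abramovici, G. (1990). Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D* 43, 199–219.

Bedford, E., Lyubich, M., and Smillie, J. (1993). Polynomial diffeomorphisms of $\mathbb C^2$. IV. *Invent. Math.* 112, 77–125.

Bedford, E., and Smillie, J. (1992). Polynomial diffeomorphisms of $\mathbb C^2$. III. *Math. Ann.* 294, 395–420.

Briend, J.-Y., and Duval, J. (2001). Deux caractérisations de la mesure d'équilibre d'un endomorphisme de $\mathbb P^k(\mathbb C)$. *Publ. Math. IHÉS* 93, 145–159.

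Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

De Thélin, H. (2008). Sur les exposants de Lyapounov des applications méromorphes. *Invent. Math.* 172, 89–116.

Dinh, T.-C., Nguyên, V.-A., and Sibony, N. (2008). Dynamics of horizontal-like maps in higher dimension. *Adv. Math.* 219, 1689–1721.

Dinh, T.-C., and Sibony, N. (2003). Dynamique des applications d'allure polynomiale. *J. Math. Pures Appl.* 82, 367–423.

Dinh, T.-C., and Sibony, N. (2009). Super-potentials of positive closed currents, intersection theory and dynamics. *Acta Math.* 203, 1–82.

Hayman, W. K., and Kennedy, P. B. (1976). *Subharmonic Functions*, Vol. I. Academic Press.

Huang, P. C., and Song, Z. (2026). Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems. arXiv:2606.17762.

Iturriaga, R., Khanin, K., and Zhang, K. (2017). Exponential convergence of solutions for random Hamilton–Jacobi equations. arXiv:1703.10218.

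Lyubich, M. (1983). Entropy properties of rational endomorphisms of the Riemann sphere. *Ergodic Theory Dynam. Systems* 3, 351–385.

Na, S., and Anitescu, M. (2020). Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.* 30, 1527–1554.

Nie, J., and Ranestad, K. (2009). Algebraic degree of polynomial optimization. *SIAM J. Optim.* 20, 485–502.

Rostalski, P., Fotiou, I. A., Bates, D. J., Beccuti, A. G., and Morari, M. (2011). Numerical algebraic geometry for optimal control applications. *SIAM J. Optim.* 21, 417–437.

Shin, S., Anitescu, M., and Zavala, V. M. (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* 32, 1156–1183.

Sibony, N., and Wong, P.-M. (1980). Some results on global analytic sets. In *Séminaire Lelong–Skoda*, Lecture Notes in Math. 822, 221–237. Springer.

Trélat, E., and Zuazua, E. (2015). The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258, 81–114.

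Westenbroek, T., Simchowitz, M., Jordan, M. I., and Sastry, S. S. (2021). On the stability of nonlinear receding horizon control: a geometric perspective. arXiv:2103.15010.
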